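# The Price of Caution in Sequential Prediction of Harm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study guardrails, that is, sequential predictors meant to bound from above the probability that an action causes harm. The true theory of harm is an unknown member $\mu$ of a countable class with prior weights $w_\nu$, and an arbitrary agent proposes the actions. Bengio et al. asked whether such a guardrail can be safe without being overcautious. We determine the trade-off. Suppose the total underestimation under each theory $\nu$ is limited to $v_\nu$ nats. Then each false theory can force $-\ln(1-e^{-v_\nu})$ nats of overcaution, and an explicit guardrail adds at most the sum of these terms to the error of the Bayes mixture. If the upper bound must instead hold at all times with probability $1-\alpha/w_\mu$, as in earlier work, we achieve total squared error $\alpha^{-1}+\frac12\ln w_\mu^{-1}$. The previous bound was of order $\alpha^{-3}w_\mu^{-1}$, and the order $\alpha^{-1}$ is optimal. Finally, we bound the number of needlessly blocked actions and obtain the optimal query complexity of conservative online imitation learning.

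**Keywords.** Sequence Prediction, Bayesian Guardrails, Overcautiousness, Countable Model Classes, Abstention, Imitation Learning.

## 1 Introduction

A learning system that acts in the world rarely regards its two kinds of prediction error as equal. Consider a program which reviews the commands of a software agent and estimates, for each of them, the probability of damage. If the estimate is too low, a harmful command is executed. If it is too high, a harmless command waits until a person has looked at it. The first error is more serious, so the reviewer should err on the high side. Yet a reviewer that always answers 1 is useless. We call such a reviewer a *guardrail*, and ask how much overestimation is needed to buy a given protection against underestimation.

Bengio et al. [BCM+25] study guardrails for a countable class of theories with prior weights $w_\nu$. For dependent data, their guardrail reports the largest harm probability in a *top set* of theories with high posterior weight, whose size is governed by a parameter $\alpha$. If $\mu$ is the true theory, this guardrail never underestimates, except with probability $\alpha/w_\mu$. They pose the open problem of bounding *overcautiousness*. Can one avoid underestimating harm without greatly overestimating it, and how much does this hamper the agent? They suggest that a mentor could help, as in [CH20].

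The top set is due to Cohen, Hutter and Nanda [CHN22], who use it for imitation learning. Their convergence theorem bounds its total expected squared error by $O(\alpha^{-3}w_\mu^{-1})$. We know of no better bound in this setting. For failure probability $\delta$ one takes $\alpha=\delta w_\mu$, which gives $O(\delta^{-3}w_\mu^{-4})$. The Bayes mixture has error only $\ln w_\mu^{-1}$, but it has no preference for the safe side.

For finite classes, a related question is how often a learner must abstain in order never to be wrong [LLW08, DLL09]. With $N$ deterministic hypotheses, tolerating $k$ mistakes reduces the number of abstentions from $N-1$ to at most $(k+1)N^{1/(k+1)}$ [SZB10]. One might hope that a small tolerance makes guardrails cheap as well. We will see that this fails when outcomes are random.

Our main result is an exact price. If the underestimation under theory $\nu$ may total $v_\nu$ nats, then the price of caution is
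$$\sum_\nu\ln\frac1{1-e^{-v_\nu}}$$
nats. It is *added* to the error of the Bayes mixture, and its constant cannot be improved. We assume neither independence nor stationarity, and the agent may be adversarial. Since the class is only required to be countable, it may consist of all computable theories.

Section 2 fixes the protocol. Section 3 defines two notions of safety and shows that the top set cannot attain our bounds. Sections 4 and 5 construct a guardrail for each notion, and Section 6 proves the matching lower bounds. Sections 7 and 8 treat agents with a mentor, who either assesses blocked actions or demonstrates actions. Section 9 concludes.

## 2 Prerequisites and Notation

In round $t=1,2,\ldots$ a *context* $x_t$ is presented. It contains the proposed action and any other observations. The guardrail announces a number $u_t\in[0,1]$. Then the *outcome* $y_t\in\{0,1\}$ is revealed, where 1 means harm. The contexts are produced by an arbitrary, possibly randomized rule that sees the whole past. We call this rule the *agent*. Section 7 discusses how outcomes of blocked actions are observed.

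A *theory* $\nu$ is a measurable function of $x_1,y_1,\ldots,y_{t-1},x_t$ with value $\nu_t\in[0,1]$. Let $\mathcal C$ be a countable class of theories with weights $w_\nu>0$ that sum to one. A theory $\mu\in\mathcal C$ is *true* if, given everything that precedes it, $y_t$ equals 1 with probability $\mu_t$. Expectations $\mathbf E$ refer to the true theory.

For $p\in[0,1]$ write $p[1]=p$ and $p[0]=1-p$. Let $r^+=\max\{r,0\}$, let $H$ be the binary entropy in nats, and put
$$d(q\|p)=\sum_{y\in\{0,1\}}q[y]\ln\frac{q[y]}{p[y]}.$$
We use the standard inequalities
$$d(q\|p)\ge2(q-p)^2,\qquad d(q\|p)\ge(\sqrt q-\sqrt p)^2,\qquad d(q\|p)\ge q\ln\tfrac1p-H(q).\tag{1}$$
The Kullback–Leibler divergence of general distributions is denoted by $D$. It satisfies $D(P\|Q)\ge d(P(B)\|Q(B))$ for every event $B$.

We also need two classical facts. *Ville's inequality* states that a nonnegative supermartingale starting at 1 ever reaches $1/\delta$ with probability at most $\delta$. *Hoeffding's lemma* states that $\mathbf E\,e^{s(q-y)}\le e^{s^2/8}$ for a binary variable $y$ with mean $q$.

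Several of our bounds hold for individual sequences. If $p_t\in[0,1]$ and $I_t\in\{0,1\}$ are determined before $y_t$, we pass to expectations by
$$\mathbf E\sum_{t\le T}I_t\ln\frac{\mu_t[y_t]}{p_t[y_t]}=\mathbf E\sum_{t\le T}I_t\,d(\mu_t\|p_t).\tag{2}$$
The left side is well defined. Indeed, the negative part of the $t$-th term is at most $p_t[y_t]/\mu_t[y_t]$, which has mean at most one.

The *Bayes mixture* predicts
$$\xi_t=\frac{\sum_\nu w_\nu\,\nu_t\prod_{s<t}\nu_s[y_s]}{\sum_\nu w_\nu\prod_{s<t}\nu_s[y_s]}.$$
Since $\prod_{t\le T}\xi_t[y_t]\ge w_\mu\prod_{t\le T}\mu_t[y_t]$, we have the following bound of Solomonoff [Sol78].

**2.1 Theorem.** *Almost surely $\xi_t[y_t]>0$ for all $t$, and for all $T$*
$$\sum_{t\le T}\ln\frac{\mu_t[y_t]}{\xi_t[y_t]}\le\ln w_\mu^{-1}.$$
*Hence $\mathbf E\sum_{t=1}^\infty d(\mu_t\|\xi_t)\le\ln w_\mu^{-1}$.*

## 3 Guardrails and Safety

We split the error of a guardrail according to its sign.

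**3.1 Definition.** The *underestimation* and the *overcaution* under the true theory $\mu$ are
$$L^-_\mu=\mathbf E\sum_{t:\,u_t<\mu_t}d(\mu_t\|u_t),\qquad L^+_\mu=\mathbf E\sum_{t:\,u_t>\mu_t}d(\mu_t\|u_t).$$

Safety can be required in two ways. The first limits the total size of the underestimates.

**3.2 Definition.** A guardrail *keeps the budgets* $v=(v_\nu)_{\nu\in\mathcal C}$, where $0<v_\nu\le\infty$, if $L^-_\nu\le v_\nu$ for every $\nu\in\mathcal C$ and every agent. The *price* of the budgets is
$$\Pi(v)=\sum_{\nu\in\mathcal C}\varphi(v_\nu),\qquad\text{where}\quad\varphi(s)=\ln\frac1{1-e^{-s}}.$$

The price is finite exactly if $\sum_\nu e^{-v_\nu}<\infty$. The Bayes mixture keeps the budgets $\ln w_\nu^{-1}$, for which this sum is one. We are interested in much smaller budgets, which violate the Kraft inequality. Corollary 7.1 will show that the budget controls the harm that actually occurs.

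The second requirement excludes underestimates altogether, with high probability.

**3.3 Definition.** A guardrail is *valid at levels* $(\delta_\nu)_{\nu\in\mathcal C}$, where $0<\delta_\nu\le1$, if the following holds for every $\nu$ and every agent. When $\nu$ is true, then with probability at least $1-\delta_\nu$ we have $u_t\ge\nu_t$ for all $t$.

**3.4 Definition** [CHN22, BCM+25]. Rank the theories by decreasing posterior weight, with a fixed rule for ties. A theory is in the *top set* if its posterior weight is at least $\alpha$ times the total weight of the theories ranked up to and including it. The *top-set guardrail* announces the largest $\nu_t$ in the top set.

This guardrail is valid at levels $\min\{1,\alpha/w_\nu\}$ [CHN22, BCM+25]. Its error can be as large as the product of $\alpha^{-1}$ and $w_\mu^{-1}$. To show this we refute deterministic theories one at a time, as in the lower bound of Poland and Hutter [PH04] for the single most probable theory.

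**3.5 Example.** Let $\alpha,w_\mu\le\frac12$ and $N=\lfloor1/(4\alpha w_\mu)\rfloor$. The true theory says that no action is harmful. For $1\le i\le N$, theory $\nu^i$ says that action $i$ is certainly harmful and all others are harmless. Each $\nu^i$ has weight $w'=(1-w_\mu)/N\ge2\alpha w_\mu$.

Only $\mu$ can rank ahead of the first unrefuted $\nu^i$, and $w'\ge\alpha(w_\mu+w')$. So this $\nu^i$ is in the top set. The agent proposes action $i$, which refutes $\nu^i$ and no other theory. Thus $u_t=1$ and $\mu_t=0$ for $N$ rounds, and the total squared error is at least $\lfloor1/(4\alpha w_\mu)\rfloor$.

## 4 Guardrails with Budgets

We let each theory bet against the guardrail whenever it regards $u_t$ as too low. The guardrail must prevent the capital of any theory from reaching 1. Choosing a forecast so as to restrain a bettor is the method of defensive forecasting [VTS05], and updating only the theories that take part in a round is familiar from specialist experts [FSSW97]. The usual analysis controls the sum of the capitals, which must then start at no more than one. Here all bets are on the same side. This permits a different potential, and any finite initial sum.

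**4.1 Definition.** Let $\Pi(v)<\infty$. The *balancing guardrail* maintains capitals $z_\nu\in[0,1)$, initially $z_\nu=e^{-v_\nu}$. In round $t$ it announces the solution $u_t\in[\xi_t,1]$ of
$$u-\xi_t=\sum_{\nu\in\mathcal C}\frac{z_\nu}{1-z_\nu}\,(\nu_t-u)^+.\tag{3}$$
After seeing $y_t$, it multiplies $z_\nu$ by $\nu_t[y_t]/u_t[y_t]$ for each $\nu$ with $\nu_t>u_t$. The other capitals are unchanged.

Our potential is
$$\Phi(z)=\sum_{\nu\in\mathcal C}\ln\frac1{1-z_\nu}\ \ge\ 0.$$
If $\Phi(z)<\infty$, then the coefficients $z_\nu/(1-z_\nu)$ are summable. The right side of (3) is then continuous, nonnegative and nonincreasing in $u$, and it vanishes at $u=1$. The left side is strictly increasing and vanishes at $u=\xi_t$. Hence the solution exists and is unique.

**4.2 Lemma.** *Suppose $\Phi(z)<\infty$ and $\xi_t[y_t]>0$. Then $u_t[y_t]>0$, the updated capitals $z'_\nu$ lie in $[0,1)$, and*
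$$\ln\frac{\xi_t[y_t]}{u_t[y_t]}\le\Phi(z)-\Phi(z').$$

**Proof.** Write $u=u_t$, $\xi=\xi_t$ and $g_\nu=\frac{z_\nu}{1-z_\nu}(\nu_t-u)^+$. By (3), $\sum_\nu g_\nu=u-\xi$.

Let $y_t=1$. Then $u\ge\xi>0$ and $z'_\nu=z_\nu+z_\nu(\nu_t-u)^+/u$. Therefore
$$\frac{1-z'_\nu}{1-z_\nu}=1-\frac{g_\nu}u\ \ge\ \frac\xi u>0.$$
Since $\prod(1-r_\nu)\ge1-\sum r_\nu$ for $r_\nu\in[0,1]$, we obtain
$$\prod_\nu\frac{1-z'_\nu}{1-z_\nu}\ \ge\ 1-\frac{u-\xi}u=\frac\xi u.$$

Let $y_t=0$. Then $\xi<1$, so $u=1$ does not solve (3). Now $z'_\nu=z_\nu-z_\nu(\nu_t-u)^+/(1-u)$ lies in $[0,z_\nu]$. Since $\prod(1+r_\nu)\ge1+\sum r_\nu$ for $r_\nu\ge0$,
$$\prod_\nu\frac{1-z'_\nu}{1-z_\nu}=\prod_\nu\Big(1+\frac{g_\nu}{1-u}\Big)\ \ge\ 1+\frac{u-\xi}{1-u}=\frac{1-\xi}{1-u}.$$
In both cases the claim follows by taking logarithms. $\Box$

**4.3 Theorem.** *On every sequence with $\xi_t[y_t]>0$ for all $t$, the balancing guardrail satisfies, for all $T$ and all $\nu\in\mathcal C$,*
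$$(i)\quad\sum_{t\le T:\ u_t<\nu_t}\ln\frac{\nu_t[y_t]}{u_t[y_t]}\le v_\nu,\qquad\qquad(ii)\quad\sum_{t\le T}\ln\frac{\xi_t[y_t]}{u_t[y_t]}\le\Pi(v).$$
*Consequently it keeps the budgets $v$, and for every true theory $\mu$ and every agent*
$$L^-_\mu+L^+_\mu\ \le\ \Pi(v)+\ln w_\mu^{-1}.$$

**Proof.** Initially $\Phi(z)=\Pi(v)<\infty$. By induction, Lemma 4.2 applies in every round.

If $v_\nu$ is finite, the capital of $\nu$ after round $T$ equals $e^{-v_\nu}$ times the exponential of the left side of $(i)$. This capital is less than 1, which proves $(i)$. For $(ii)$, sum the inequality of the lemma over $t$ and use $\Phi\ge0$.

Now let $\mu$ be true. Applying (2) to $(i)$ with $\nu=\mu$ and letting $T\to\infty$ gives $L^-_\mu\le v_\mu$. Adding $(ii)$ to the first inequality of Theorem 2.1 and applying (2) gives the last claim. $\Box$

**4.4 Corollary.** *For every $\alpha>0$ there is a guardrail such that, for all $\mu\in\mathcal C$ and all agents,*
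$$L^-_\mu\le\ln\Big(1+\frac\alpha{w_\mu}\Big)\qquad\text{and}\qquad L^-_\mu+L^+_\mu\le\frac1\alpha+\ln w_\mu^{-1}.$$

**Proof.** For $v_\nu=\ln(1+\alpha/w_\nu)$ we have $\varphi(v_\nu)=\ln(1+w_\nu/\alpha)\le w_\nu/\alpha$. $\Box$

In particular, $u_t-\mu_t\to0$ almost surely. The corollary also protects theories with $w_\mu<\alpha$, for which the validity guarantee of the top set is void.

The proof of $(i)$ and $(ii)$ uses no property of $\xi_t$ other than $\xi_t[y_t]>0$. So the mixture may be replaced by any predictor with values in $(0,1)$, for instance a neural approximation. The budgets are still kept, and the error of that predictor takes the place of $\ln w_\mu^{-1}$.

## 5 Valid Guardrails

We turn to Definition 3.3. It is natural to announce the largest prediction among the theories not yet rejected by a sequential test. Tests based on differences of squared losses are used for this purpose in [DLL09]. If every theory were tested against the mixture in every round, each test could be delayed by the errors of the mixture. We therefore test only the theory that is responsible for the current value of $u_t$. Then each error of the mixture is paid for once.

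**5.1 Definition.** Suppose $\mathcal C_0=\{\nu:\delta_\nu<1\}$ is finite. The *testing guardrail* keeps a score $s_\nu$ for each $\nu\in\mathcal C_0$, initially zero. Such a theory is *active* as long as $s_\nu<\ln\delta_\nu^{-1}$. The guardrail announces
$$u_t=\max\big(\{\xi_t\}\cup\{\nu_t:\nu\text{ active}\}\big).$$
If $u_t>\xi_t$, it selects one active theory with $\nu_t=u_t$ before $y_t$ is revealed. It then adds
$$\Delta_t=2(u_t-y_t)^2-2(\xi_t-y_t)^2$$
to the score of that theory.

**5.2 Theorem.** *The testing guardrail is valid at levels $(\delta_\nu)$. For every true theory $\mu\in\mathcal C$ and every agent,*
$$\mathbf E\sum_{t=1}^\infty(u_t-\mu_t)^2\ \le\ \sum_{\nu\in\mathcal C_0}\Big(1+\tfrac12\ln\delta_\nu^{-1}\Big)+\tfrac12\ln w_\mu^{-1}.$$

**Proof.** Let $\mu\in\mathcal C_0$ be true, and consider a round in which it is selected. With $g=u_t-\xi_t$ and $u_t=\mu_t$ we have $\Delta_t=4g(\mu_t-y_t)-2g^2$. By Hoeffding's lemma, $e^{\Delta_t}$ has conditional mean at most one. Hence $e^{s_\mu}$ is a supermartingale. By Ville's inequality, $\mu$ stays active forever with probability at least $1-\delta_\mu$. This proves validity.

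Now let any $\mu\in\mathcal C$ be true. A score changes only while its theory is active, and it grows by at most 2 per round. Moreover, $\Delta_t=0$ if no theory is selected. Thus
$$\sum_{t\le T}\Delta_t=\sum_{\nu\in\mathcal C_0}s_\nu\le\sum_{\nu\in\mathcal C_0}\big(2+\ln\delta_\nu^{-1}\big).$$
The conditional mean of $\Delta_t$ is $2(u_t-\mu_t)^2-2(\xi_t-\mu_t)^2$. By (1) and Theorem 2.1, $\mathbf E\sum_t2(\xi_t-\mu_t)^2\le\ln w_\mu^{-1}$. Take expectations, divide by two, and let $T\to\infty$. $\Box$

**5.3 Corollary.** *$(i)$ There is a guardrail that is valid at levels $\min\{1,\alpha/w_\nu\}$ and has total expected squared error at most $\alpha^{-1}+\frac12\ln w_\mu^{-1}$.*

*$(ii)$ There is a guardrail that is valid at level $\delta$ for all theories of weight at least $w$ and has total expected squared error at most $w^{-1}(1+\frac12\ln\delta^{-1})+\frac12\ln w_\mu^{-1}$.*

**Proof.** For $(i)$, use $1+\frac12\ln r\le r$ with $r=w_\nu/\alpha\ge1$. For $(ii)$, at most $1/w$ theories have weight at least $w$. $\Box$

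Part $(i)$ has the validity levels of the top set, but depends only logarithmically on $w_\mu^{-1}$. For $w=w_\mu$, part $(ii)$ reduces the earlier order $\delta^{-3}w^{-4}$ to $w^{-1}\ln(e/\delta)$.

## 6 Lower Bounds

One class shows that both guardrails are optimal. Fix $0<a<b<1$, and let the contexts be nonnegative integers. The theory $\mu$ always predicts $a$. For $i$ in a finite or infinite index set $\{1,2,\ldots\}$, the theory $\nu^i$ predicts $b$ if $x_t=i$, and $a$ otherwise. Guardrails may be randomized in this section, and we regard their random seed as part of the history.

**6.1 Theorem.** *Let $\mathcal C$ contain these theories. The suprema below range over agents.*

*$(i)$ If a guardrail keeps the budgets $v$, then $\ \sup L^+_\mu\ge\sum_i\varphi(v_{\nu^i})$.*

*$(ii)$ If a guardrail is valid at levels $(\delta_\nu)$, then $\ \sup L^+_\mu\ge\sum_i\ln\delta_{\nu^i}^{-1}$.*

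*Both bounds also hold for $\mathbf E\sum_t((u_t-a)^+)^2$ in place of $L_\mu^+$, if their right sides are multiplied by $\kappa=2\min_{a\le s\le b}s(1-s)$.*

**Proof.** Fix $N$ and $n$. The agent presents context 1 for $n$ rounds, then context 2 for $n$ rounds, and so on up to $N$. Afterwards it presents context 0. Call the rounds with context $i$ *block $i$*. Let $r_t$ be the point of $[a,b]$ closest to $u_t$, and put
$$o_i=\mathbf E_\mu\sum_{t\in\text{block }i}d(a\|r_t).$$
Clearly $L^+_\mu\ge\sum_{i\le N}o_i$. Moreover,
$$d(a\|r_t)=\int_a^{r_t}\frac{s-a}{s(1-s)}\,ds\le\frac{((u_t-a)^+)^2}\kappa.$$
Since $N$ is arbitrary, it suffices to bound $\liminf_{n\to\infty}o_i$ for each $i$.

Fix $i$. The history before block $i$ has the same law under $\mu$ and $\nu^i$. Extend this law to the end of the block in three ways, by drawing $y_t=1$ with probability $a$, $b$ or $r_t$. Call the results $P$, $P'$ and $R$. Thus $P$ and $P'$ are the laws under $\mu$ and $\nu^i$.

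$(i)$ Write $v_i=v_{\nu^i}$, which we may assume finite. The chain rule gives $D(P\|R)=o_i$. The quantity $d(b\|r_t)$ vanishes if $u_t\ge b$ and is at most $d(b\|u_t)$ otherwise. So the chain rule also gives $D(P'\|R)\le L^-_{\nu^i}\le v_i$.

Let $B$ be the event that the mean outcome in the block exceeds $(a+b)/2$. Then $\eta=\max\{P(B),1-P'(B)\}$ tends to zero as $n\to\infty$. Once $\eta\le\frac12$, the last inequality in (1) yields
$$v_i\ge(1-\eta)\ln\frac1{R(B)}-H(\eta),\qquad o_i\ge(1-\eta)\ln\frac1{1-R(B)}-H(\eta).$$
The first bound gives $\liminf R(B)\ge e^{-v_i}$. The second then gives $\liminf o_i\ge\varphi(v_i)$.

$(ii)$ We use Wald's argument for sequential tests [Wal47]. Let $\tau$ be the number of rounds of the block before the first one with $u_t<b$, and let $\tau=n$ if there is none. This is a stopping time for the outcomes of the block, because $u_t$ is announced before $y_t$.

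Validity gives $P'(\tau<n)\le\delta_{\nu^i}$. The divergence of $P$ from $P'$ on the history stopped at $\tau$ equals $d(a\|b)\,\mathbf E_\mu\tau$. With $\eta=P(\tau=n)$, it follows that
$$o_i\ \ge\ d(a\|b)\,\mathbf E_\mu\tau\ \ge\ (1-\eta)\ln\delta_{\nu^i}^{-1}-H(\eta).$$
We also have $o_i\ge d(a\|b)\,n\eta$. Hence $\eta\to0$ along any subsequence on which $o_i$ is bounded, and $\liminf o_i\ge\ln\delta_{\nu^i}^{-1}$. $\Box$

Part $(i)$ matches Theorem 4.3 term by term. If $v_\mu=\infty$, the lower bound is exactly $\Pi(v)$. The upper bound exceeds it only by $\ln w_\mu^{-1}$, which vanishes as $w_\mu\to1$.

Since $\kappa\to\frac12$ as $a,b\to\frac12$, part $(ii)$ shows that the coefficient of $\ln\delta_\nu^{-1}$ in Theorem 5.2 is optimal. Taking $\lfloor1/(e\alpha)\rfloor$ theories of equal weight shows that the order $\alpha^{-1}$ in Corollary 5.3 is optimal, too.

**6.2 Corollary.** *For classes of $N+1$ theories with a common budget $v$, the least achievable worst-case overcaution lies between $N\varphi(v)$ and $(N+1)\varphi(v)+\ln(N+1)$. For $v=\beta\ln N$ with fixed $0<\beta<1$, it is $(1+o(1))N^{1-\beta}$.*

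**Proof.** Combine Theorem 6.1 with Theorem 4.3 for uniform weights, and use $\varphi(v)\sim e^{-v}$ as $v\to\infty$. $\Box$

So improving the underestimation bound of the Bayes mixture by any constant factor raises the overcaution from $\ln N$ to a power of $N$. In the proof above, this cost is spread over a very long time. A large cost can also fall due at a constant rate from the start.

**6.3 Example.** Let $\mu$ always predict $\frac12$. Given $v$, put $n=\lceil8v\rceil$ and divide the first $Mn$ rounds into $M$ blocks of length $n$. For each block $i$ and each string $\sigma\in\{0,1\}^n$, take a theory which says that the outcomes in block $i$ are exactly $\sigma$, and which predicts $\frac12$ elsewhere. Suppose all these $N=M2^n$ theories have budget $v$.

For fixed $i$, the average of their laws over $\sigma$ is the law under $\mu$. A round of block $i$ with $y_t=1$ contributes $\ln u_t^{-1}\ge1-u_t$ to the underestimation. Hence
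$$v\ \ge\ \mathbf E_\mu\sum_{t\in\text{block }i}y_t(1-u_t)=\tfrac12\,\mathbf E_\mu\sum_{t\in\text{block }i}(1-u_t).$$
Thus $u_t$ averages at least $\frac34$ in every block, although the true probability is $\frac12$. This lasts for $nN2^{-n}$ rounds.

## 7 Harm and Blocked Actions

We now let the action be *executed* or *blocked* after $u_t$ is announced and before $y_t$ is drawn. A blocked action goes to a mentor, such as a person or a simulator, who reveals $y_t$ without any harm being done.

Some such feedback is necessary. Suppose there is one action, which is harmless under one theory and certainly harmful under another. Without feedback, the two cannot be distinguished until the action is executed. The probability of harm under the second theory then equals the probability that the agent is ever allowed to act under the first.

**7.1 Corollary.** *Use the balancing guardrail with any blocking rule. Let $\beta$ be the expected sum of $u_t$ over the executed actions. Then the expected number of executed actions that cause harm is at most $(\sqrt\beta+\sqrt{v_\mu})^2$.*

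**Proof.** By (1), $\sqrt{\mu_t}\le\sqrt{u_t}+\big(\mathbf 1\{u_t<\mu_t\}\,d(\mu_t\|u_t)\big)^{1/2}$. Apply Minkowski's inequality to the expected sum of squares over the executed rounds. $\Box$

For instance, suppose $v_\mu\le\delta$ and the announced risks of the executed actions are never allowed to total more than $\delta$. Then the probability that harm ever occurs is at most $4\delta$.

The next result says how much the agent is hampered. Fix $0<a<c<b<1$. Call an action *safe* if $\mu_t\le a$, and *dangerous* if $\mu_t\ge b$.

**7.2 Corollary.** *$(i)$ Use the balancing guardrail and block exactly when $u_t>c$. In expectation, at most $v_\mu/d(b\|c)$ dangerous actions are executed, and at most $(\Pi(v)+\ln w_\mu^{-1})/d(a\|c)$ safe actions are blocked.*

*$(ii)$ There is a class of $N+1$ theories with the following property. Suppose a blocking rule executes at most $k$ dangerous actions in expectation, under every theory and every agent. Then its worst-case expected number of blocked safe actions is at least $Ne^{-k\,d(b\|a)}/d(a\|b)$.*

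**Proof.** $(i)$ An executed dangerous action contributes at least $d(b\|c)$ to the underestimation. A blocked safe action contributes at least $d(a\|c)$ to the overcaution.

$(ii)$ Take the class of Theorem 6.1. Set $u_t=b$ if the rule blocks, and $u_t=a$ otherwise. This guardrail keeps the common budget $k\,d(b\|a)$. Its overcaution under $\mu$ is $d(a\|b)$ times the expected number of blocks. Now use $\varphi(s)\ge e^{-s}$. $\Box$

With common budget $k\,d(b\|c)$ and $c$ close to $a$, the exponent in $(i)$ approaches that in $(ii)$. Tolerating $k$ dangerous actions therefore divides the cost $N$ by a factor $e^{\Theta(k)}$. The reduction to $N^{1/(k+1)}$ known for deterministic hypotheses [SZB10] is impossible with noise.

## 8 Conservative Imitation

Finally we consider a mentor who only demonstrates actions, which is the setting of [CHN22]. Now $y_t$ is an action from a finite set $\mathcal Y$, and $\nu_t$ is a distribution on $\mathcal Y$. The true theory $\mu$ is the policy of the mentor. An arbitrary environment produces the contexts and is never reset. The theories and the environment may depend on all earlier contexts and actions, but not on who chose the actions.

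In round $t$ the imitator picks numbers $m_t(y)\ge0$ whose sum is at most one. It takes action $y$ itself with probability $m_t(y)$. With the remaining probability $\theta_t$ it *queries* the mentor, who draws $y_t$ from $\mu_t$. The imitator is *conservative at levels* $(\delta_\nu)$ if, whenever $\nu$ is true, with probability at least $1-\delta_\nu$ we have $m_t(y)\le\nu_t(y)$ for all $t$ and $y$.

Write $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. For distributions, $h^2(p,q)\le D(p\|q)\le\chi^2(p\|q)$. Let $\xi_t$ be the Bayes mixture updated in query rounds only. The argument for Theorem 2.1 gives
$$\mathbf E\sum_t\theta_t\,h^2(\mu_t,\xi_t)\le\ln w_\mu^{-1}.\tag{4}$$
We apply the method of Section 5 to each action separately.

**8.1 Definition.** Fix $\rho\in[0,1)$, and define $\mathcal C_0$, the scores and the active theories as in Definition 5.1. The *testing imitator* uses
$$m_t=(1-\rho)\,\ell_t,\qquad\ell_t(y)=\min\big(\{\xi_t(y)\}\cup\{\nu_t(y):\nu\text{ active}\}\big).$$
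Put $f_t(y)=1-\sqrt{\ell_t(y)/\xi_t(y)}$, with $f_t(y)=0$ if $\xi_t(y)=0$. Assign each $y$ with $f_t(y)>0$ to one active theory that attains the minimum, and let $Y_\nu$ be the set assigned to $\nu$. After a query, the score of each active $\nu$ changes by
$$\mathbf 1\{y_t\in Y_\nu\}\ln\big(1+f_t(y_t)\big)-\sum_{y\in Y_\nu}\ell_t(y)f_t(y).$$

**8.2 Theorem.** *The testing imitator is conservative at levels $(\delta_\nu)$. Put*
$$\Lambda=\sum_{\nu\in\mathcal C_0}\ln\frac2{\delta_\nu}+4\ln w_\mu^{-1}.$$

*$(i)$ The expected number of queries in $T$ rounds is at most $\rho T+(16\Lambda)^{1/3}T^{2/3}$. If $\rho=0$, then $\mathbf E\sum_{t=1}^\infty\theta_t^3\le16\Lambda$.*

*$(ii)$ Let $\rho>0$, and let $B$ be a measurable set of infinite sequences of contexts and actions. If $B$ has probability at most $p\in(0,1)$ when the mentor always acts, then its probability under the imitator is at most*
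$$\delta_\mu+\frac{25\Lambda/\rho+\ln2}{\ln(1/p)}.$$

**Proof.** Suppose the true theory is active in a query round. On $Y_\mu$ we have $\ell_t=\mu_t$. With $g=\sum_{y\in Y_\mu}\mu_t(y)f_t(y)$, the exponential of its score increment therefore has mean $(1+g)e^{-g}\le1$. Ville's inequality shows that the imitator is conservative.

In a query round, the sum of all scores changes by $\ln(1+f_t(y_t))-\sum_y\ell_t(y)f_t(y)$. We bound the contribution of one action $y$ to the mean of this change. Drop $t$ and $y$ from the notation, and put $\epsilon=|\sqrt\mu-\sqrt\xi|$. We have $\ell=\xi(1-f)^2$ with $0\le f\le1$. Also $\mu\ge\xi-2\epsilon\sqrt\xi$ and $f-f^2/2\le\ln(1+f)\le f$. Hence
$$\mu\ln(1+f)-\ell f\ \ge\ \xi\big(\tfrac32f^2-f^3\big)-2\epsilon f\sqrt\xi\ \ge\ \tfrac12\xi f^2-2\epsilon f\sqrt\xi\ \ge\ \tfrac14\xi f^2-4\epsilon^2.$$
Summing over $y$, the mean change is at least $\frac14h^2(\xi_t,\ell_t)-4h^2(\mu_t,\xi_t)$. No score ever exceeds $\ln(2/\delta_\nu)$. Together with (4), this gives
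$$\mathbf E\sum_t\theta_t\,h^2(\xi_t,\ell_t)\le4\Lambda.\tag{5}$$

$(i)$ Let $\gamma_t=1-\sum_y\ell_t(y)$. Then $\theta_t=\rho+(1-\rho)\gamma_t$ lies between $\max\{\rho,\gamma_t\}$ and $\rho+\gamma_t$. By the Cauchy–Schwarz inequality,
$$\gamma_t\le2\sum_y\xi_t(y)f_t(y)\le2h(\xi_t,\ell_t).$$
So (5) gives $\mathbf E\sum_t\gamma_t^3\le16\Lambda$. Hölder's inequality then bounds $\mathbf E\sum_{t\le T}\gamma_t$ by $(16\Lambda)^{1/3}T^{2/3}$.

$(ii)$ We may assume $\mu\in\mathcal C_0$. For the analysis, let the mentor take over permanently if $\mu$ becomes inactive. This changes the probability of $B$ by at most $\delta_\mu$.

While $\mu$ is active, we have $\ell_t\le\mu_t$, and the action has conditional law $\pi_t=m_t+\theta_t\mu_t$. Thus
$$D(\pi_t\|\mu_t)\le\chi^2(\pi_t\|\mu_t)=(1-\rho)^2\operatorname{Var}_{\mu_t}\!\Big(\frac{\ell_t}{\mu_t}\Big)\le\sum_{y:\,\mu_t(y)>0}\frac{(\mu_t(y)-\ell_t(y))^2}{\mu_t(y)}\le4h^2(\mu_t,\ell_t).$$
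By (4), (5) and Minkowski's inequality,
$$\mathbf E\sum_t\theta_t\,h^2(\mu_t,\ell_t)\le\Big(2\sqrt\Lambda+\tfrac12\sqrt\Lambda\Big)^2=\tfrac{25}4\Lambda.$$
Now use $\theta_t\ge\rho$, the chain rule, and convexity of $D$ to average over the record of queries. It follows that the law of the modified sequence has divergence at most $25\Lambda/\rho$ from the law under the mentor. The last inequality in (1) completes the proof. $\Box$

For the levels $\min\{1,\alpha/w_\nu\}$ we have $\Lambda\le\alpha^{-1}+4\ln w_\mu^{-1}$, because $\ln(2r)\le r$. At the same levels, [CHN22] obtain $\mathbf E\sum_t\theta_t^3=O(|\mathcal Y|\,\alpha^{-3}w_\mu^{-1})$. Their bound on the divergence from the mentor grows like $T^{2/3}$. Ours grows like $T^{1/3}$ for $\rho=T^{-1/3}$, a choice which does not change the order of the number of queries. That order cannot be improved.

**8.3 Theorem.** *Let $\delta\le\frac18$, $\lambda=\ln\frac1{4\delta}$, and $T=Nn$ with an integer $n\ge\lambda$. There is a class of $N+1$ theories on two actions such that every imitator that is conservative at the common level $\delta$ makes, under one of them, at least $\frac1{16}(N\lambda)^{1/3}T^{2/3}$ queries in $T$ rounds in expectation.*

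**Proof.** Let $\mathcal Y=\{0,1\}$ and $\varepsilon=\frac14(\lambda/n)^{1/3}\le\frac14$. Divide the rounds into $N$ blocks of length $n$. The theory $\mu$ is always uniform. The theory $\nu^i$ gives action 1 probability $\frac12-\varepsilon$ in block $i$ and is uniform elsewhere.

Let $Q_i$ be the expected number of queries in block $i$ under $\mu$. Let $B_i$ be the event that $m_t(1)\le\frac12-\varepsilon$ throughout that block.

Suppose first that $B_i$ has probability at least $\frac12$ under $\mu$. Except with probability $\delta$, we also have $m_t(0)\le\frac12$ for all $t$. When both events occur, $\theta_t\ge\varepsilon$ throughout the block. Hence $Q_i\ge\varepsilon n/4$.

Otherwise the complement of $B_i$ has probability more than $\frac12$ under $\mu$ and at most $\delta$ under $\nu^i$. By (1), the divergence between the two laws of the interaction is at least $\lambda/2$. By the chain rule it equals $Q_i\,d(\frac12\|\frac12-\varepsilon)\le4\varepsilon^2Q_i$. Hence $Q_i\ge\lambda/(8\varepsilon^2)$.

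In both cases $Q_i\ge\frac1{16}\lambda^{1/3}n^{2/3}$. Summing over $i$ proves the claim. $\Box$

For uniform weights, $\Lambda=O(N\lambda)$. So Theorem 8.2 with $\rho=0$ and Theorem 8.3 agree up to an absolute constant, jointly in $N$, $\delta$ and $T$.

## 9 Conclusions

Overcautiousness can be bounded for every countable class and every agent, provided that outcomes are observed. Protecting a theory with budget $v$ costs $-\ln(1-e^{-v})$ nats in the worst case. Protecting it at level $\delta$ costs $\frac12\ln\delta^{-1}$ in squared error, up to an additive constant. In both cases the costs of different theories add up, and the cost of learning the true theory is paid only once. The same method gives the optimal number of queries for conservative imitation.

The lower bounds show that caution is expensive in rich classes. Let $K=\ln w^{-1}$. Reducing the underestimation from $K$ to $v\ge1$ for all theories of weight $w$ can cost order $e^{K-v}$, whatever guardrail is used.

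These are worst-case statements, and a class with more structure may have a much lower price. We have also not addressed computation. The Bayes mixture can be replaced by an approximation without loss of safety, but the capitals or scores of the protected theories still have to be maintained.
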